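# Finding One's Best Crowd, Revisited: A Short Proof by Comparison With Learning Alone

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the online learning problem of Liu and Liu, in which a user trains a predictor on selected Markovian data sources. Their main theorem bounds the error of the algorithm `K-Learning` when (1) the similarity of the sources is unknown and (2) each sample must be paid for. We give a short proof of this theorem under the same assumptions. Comparing the selected crowd with the user alone shows that every source used at time $t$ has, with high probability, been requested in every round since $\sqrt t$. The few missing samples are then absorbed by ordinary sampling error. The only concentration result we use is the Azuma–Hoeffding inequality. The argument removes the sub-sampling term from the original bound and also yields the three accompanying theorems.

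## Introduction

A learner whose data arrive slowly may gain by borrowing samples from similar sources. Crammer, Kearns and Wortman [4] quantified this gain for IID samples and known similarities. Liu and Liu [7] studied sequential Markovian data, first with complete information (their Theorem 1), then with estimated similarities (Theorem 5), and finally with costly requests (Theorems 6 and 7). We take Theorem 6, the guarantee for `K-Learning` in this last setting, as their main theorem. We know of no proof of it other than theirs. Related later work, e.g., [1], treats collaborative mean estimation, where a query returns a source's whole running average and no samples are missed.

Missed samples are the main difficulty in [7]. The proof there combines a monotonicity property of the optimal crowd, first and second moment bounds on the number of missed samples, four estimates of their effect, and an optimization over a free exponent. It also draws on Rademacher and VC bounds. We replace these steps by two observations:

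1. Every selected source is so close to the user that the request rule could not have left it out in earlier rounds.
2. On a finite alphabet, deleting any $\sqrt t$ of $t$ samples moves the empirical frequencies by only $t^{-1/2}$.

The other ingredients are known. The double use of the triangle inequality is from [4]. The plan of showing that useful sources are rarely missed, and the count of explorations by waiting times, are from [7]. The martingale for Markov chains follows [5]. Indexing observations by their count is standard in the bandit literature, see e.g., [2], and the compactness step is familiar from stochastic programming, see e.g., [8].

We take the three settings in the order of [7]. Proofs not given in the text are in the Appendices.

## Problem Formulation

### Data sources and pooled training

The sources are indexed by $\mathcal D=\{1,\dots,K\}$, and the user owns source 1. In round $t$, source $i$ produces $(x_i(t),y_i(t))$ in a finite set $\mathcal X\times\mathcal Y$. Its features form an ergodic Markov chain with transition matrix $P^i$ and stationary law $\pi^i$. The label of feature $x$ has law $Q^i_x$.

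Formally, let $\mathcal G_t$ be generated by all samples before round $t$ and the features of round $t$. Given $\mathcal G_t$, the label $y_i(t)$ has law $Q^i_{x_i(t)}$, and $x_i(t+1)$ has law $P^i_{x_i(t),\cdot}$. This includes forecasting, where $y_i(t)=x_i(t+1)$.

For $f$ in the hypothesis class $\mathcal F$, let $\ell_f(x,y)=(y-f(x))^2$, and let $M<\infty$ be the maximum loss. Put
$$\mu^i(x,y)=\pi^i_xQ^i_{x,y},\qquad r_i(f)=\langle\mu^i,\ell_f\rangle .$$
A *crowd* is a nonempty set $A\subseteq\mathcal D$. The predictor $f_A(t)$ is any minimizer over $\mathcal F$ of the total loss on the samples held from $A$.

### Similarity between sources

Let $S_{i,j}=1-\|Q^i-Q^j\|_\infty^2$, with the entrywise maximum norm, and let $s_i=S_{1,i}$. Write $f_j$ for the reference predictor of source $j$, for instance its conditional mean. As in [7], for all $i,j$ and $f\in\mathcal F$ we assume
$$r_i(f_j)\le\beta_1(1-S_{i,j})+\beta_2, \tag{1}$$
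$$r_i(f)\le 2\,[\,r_i(f_j)+r_j(f)\,]. \tag{2}$$
Condition (1) is Eqn. (3) of [7]. Condition (2) is the triangle inequality imposed there, in the form in which it is used. The last appendix shows that it cannot simply be omitted.

It is convenient to measure dissimilarity by
$$\delta_i=\sqrt{6\beta_1(1-s_i)}=\sqrt{6\beta_1}\,\|Q^i-Q^1\|_\infty .$$
We also put $\eta(u)=\sqrt{\log u/u}$ and $\kappa=8y^*(2\sqrt{2d}+y^*)$. Here $y^*=\max_{y\in\mathcal Y}|y|>0$, and $d$ is the VC dimension of $\mathcal F$.

Implied constants may depend on $K$, the alphabets, the chains, $M$, $\beta_1$, $\kappa$ and the parameters of the algorithm. They depend further on the $Q^i$ or on $\mathcal F$ only in statements made *for a fixed instance*.

## Error With Complete Information

The benchmark of [7] is
$$\mathcal U_A(t)=\mathcal U_0+\frac1{|A|}\sum_{i\in A}\delta_i^2+\rho_A(t)+\kappa\,\eta(|A|t),\qquad \mathcal U_0=4\inf_{f\in\mathcal F}r_1(f)+6\beta_2 .$$
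The mixing term $\rho_A(t)=MC_{\rm MC}|A|^{-1}\sum_{i\in A}(\lambda_2^i)^t$ is nonnegative and decays geometrically, which is all we use about it. The best crowd $k^*(t)$ minimizes $\mathcal U_A(t)$. Note that $\mathcal U_0\le\mathcal U_{k^*(t)}(t)$.

**Theorem 1** ([7, Theorem 1]). *For a fixed instance with all samples up to time $t$ available, with probability $1-O(t^{-2})$ every crowd satisfies $r_1(f_A(t))\le\mathcal U_A(t)$.*

We prove a version that tolerates missing samples.

**Lemma 2.** *There is an event $E_t$ of probability $1-O(t^{-2})$ on which the following hold.*

*(a) For every $i$, the empirical law of the first $t$ samples of source $i$ is within $O(\eta(t))$ of $\mu^i$ in $\ell^1$.*

*(b) Take any crowd $A$. Delete at most $\sqrt t+1$ of the first $t$ samples of each member, in any manner, and let $\hat f$ minimize the loss on the rest. Then*
$$r_1(\hat f)\le\mathcal U_0+\frac1{|A|}\sum_{i\in A}\delta_i^2+O(\eta(t)). \tag{3}$$
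*For a fixed instance, the last term can be replaced by a deterministic $o(\eta(t))$.*

Theorem 1 follows because $\eta(|A|t)\ge\eta(t)/\sqrt K$.

**Notes on the bound:**

- In [7] the risk on the left uses the feature law at time $t$ in place of $\pi^1$. This changes it by $O(1/t)$, even if that law is averaged over the first $t$ rounds. The remainder in (3) absorbs the change, so our theorems hold for either risk.
- The $o(\eta(t))$ refinement comes from compactness and has no explicit rate. It is needed only for the numerical constant $\kappa$ in Theorem 1 and for the supplementary part (c) of Theorem 4.

## Error With Estimated Similarity

Let $\tilde Q^i_x$ be the empirical law of the labels held from source $i$ at feature $x$. Put
$$\tilde\delta_i(t)=\sqrt{6\beta_1}\,\|\tilde Q^i-\tilde Q^1\|_\infty,\qquad \tilde{\mathcal U}_A(t)=\frac1{|A|}\sum_{i\in A}\tilde\delta_i(t)^2+\kappa\,\eta(|A|t).$$
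The user selects a crowd $A$ minimizing $\tilde{\mathcal U}_A(t)$, which sorting and a linear search will find. Learning alone is one of the options, and $\tilde\delta_1=0$. Hence every selected source satisfies
$$\tilde\delta_i(t)^2\le K\,\tilde{\mathcal U}_A(t)\le K\,\tilde{\mathcal U}_{\{1\}}(t)=K\kappa\,\eta(t). \tag{4}$$

**Theorem 3** ([7, Theorem 5]). *If all samples are available, then with probability $1-O(t^{-2})$ the selected crowd $A$ satisfies $r_1(f_A(t))\le\mathcal U_{k^*(t)}(t)+O(\sqrt{\log t/t})$.*

*Proof.* All $\pi^i_x$ are positive, so on $E_t$ Lemma 2(a) gives $|\tilde\delta_i-\delta_i|=O(\eta(t))$. By (4), $\delta_i^2=O(\eta(t))$ for $i\in A$. Now apply (3). □

## Learning With Costly Requests

### The algorithm

Fix $0<z<1$ and a positive nondecreasing threshold $D(t)=\Theta(t^z)$. Put $w_t=\sqrt{\log t/t^z}$. Let $n_{i,x}(t)$ count the samples with feature $x$ held from source $i$ before round $t$. In round $t$, `K-Learning` trains on a crowd $k_1(t)$ and then requests the current samples of a crowd $k_2(t)$.

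- **Exploration.** If some $n_{i,x}(t)<D(t)$, then $k_1(t)=\{1\}$ and $k_2(t)=\mathcal D$.
- **Exploitation.** Otherwise $k_1(t)$ minimizes $\tilde{\mathcal U}_A(t)$, and $k_2(t)$ is a largest crowd $B$ with
$$\tilde{\mathcal U}_B(t)\le\tilde{\mathcal U}_{k_1(t)}(t)+w_t. \tag{5}$$

Ties are broken arbitrarily. The tolerance in [7] is two-sided, but its lower side holds automatically. Starting the counters at 1, as done there, shifts the threshold by one and the estimates by at most $1/D(t)$, neither of which affects the proofs.

### Performance of `K-Learning`

Let $N(t)$ be the number of exploration rounds up to time $t$. Their loss is
$$R_e(t)=\sum_{n\le t:\ n\text{ explores}}\big|\mathcal U_{\{1\}}(n)-\mathcal U_{k^*(n)}(n)\big| .$$
Eqn. (8) of [7] evaluates each summand at $t$, while the proof there uses $n$. Our proof covers both.

**Theorem 4** (main theorem; parts (a) and (b) contain [7, Theorem 6]).

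*(a) The bounds*
$$N(t)=O(t^z),\qquad R_e(t)/t=O\big(\sqrt{z\log t}\;t^{z/2-1}\big)$$
*hold in expectation, and also with probability $1-O(e^{-Ct^z})$ for some $C>0$.*

*(b) With probability $1-O(t^{-2})$, whether round $t$ explores or exploits,*
$$r_1(f_{k_1(t)}(t))\le\mathcal U_{k^*(t)}(t)+O\big(\sqrt{\log t/t^z}\big).$$

*(c) For a fixed instance, (b) remains true with its last term removed.*

**Main steps in the proof.** Part (a) is a count of waiting times, given in the Appendices. For the rest, put $\varepsilon_t=\sqrt{w_t}/4$. Call round $t$ *good* if it explores, or if $|\tilde\delta_i(t)-\delta_i|\le\varepsilon_t$ for all $i$.

**Lemma 5.** *Round $t$ is good with probability $1-O(e^{-Ct^{z/2}})$ for some $C>0$.*

The central step is deterministic. Let $t_0=\max\{e^{1/z},(16K\kappa)^{2/(1-z)}\}$. For $n\ge t_0$, both $\eta(n)$ and $\varepsilon_n$ are decreasing, and
$$K\kappa\,\eta(n)=K\kappa\,n^{-(1-z)/2}\,w_n\le w_n/16=\varepsilon_n^2. \tag{6}$$

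**Lemma 6.** *If $t_0\le n\le t$ and rounds $n$ and $t$ are good, then*
$$k_1(t)\ \subseteq\ \{i:\delta_i\le2\varepsilon_t\}\ \subseteq\ k_2(n).$$

*Proof.* The first inclusion is trivial if $t$ explores. Otherwise (4) and (6) give $\tilde\delta_i(t)\le\varepsilon_t$ for $i\in k_1(t)$, so $\delta_i\le2\varepsilon_t$.

The second inclusion is trivial if $n$ explores. Otherwise suppose $\delta_i\le2\varepsilon_t$. Then $\tilde\delta_i(n)\le3\varepsilon_n$, so
$$\tilde{\mathcal U}_{\{i\}}(n)\le9\varepsilon_n^2+\varepsilon_n^2\le w_n .$$
Thus both $\{i\}$ and $B=k_2(n)$ satisfy (5) in round $n$. If $i\notin B$, then since $\eta$ decreases,
$$\tilde{\mathcal U}_{B\cup\{i\}}(n)\le\frac{|B|\,\tilde{\mathcal U}_B(n)+\tilde{\mathcal U}_{\{i\}}(n)}{|B|+1}.$$
So $B\cup\{i\}$ also satisfies (5), contradicting the maximality of $B$. □

*Proof of Theorem 4(b) and (c).* We may assume $t\ge t_0^2$. By Lemmas 2 and 5, with probability $1-O(t^{-2})$ the event $E_t$ holds and every round in $[\sqrt t,t]$ is good. By Lemma 6, each member of $k_1(t)$ was requested in all these rounds and has $\delta_i^2\le w_t/4$. Its only missing samples are those before round $\sqrt t$ and that of round $t$. Therefore (3) gives
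$$r_1(f_{k_1(t)}(t))\le\mathcal U_0+w_t/4+O(\eta(t)).$$
Since $\mathcal U_0\le\mathcal U_{k^*(t)}(t)$ and $\eta(t)\le w_t$, this proves (b).

For a fixed instance and large $t$, the inequality $\delta_i\le2\varepsilon_t$ forces $\delta_i=0$. The bound then becomes $\mathcal U_0+o(\eta(t))\le\mathcal U_{k^*(t)}(t)$, which proves (c). □

**Notes on the bound:**

- The additional term $O(t^{-2/3}\log t)$ of [7] does not appear.
- Parts (a) and (b) need no gap between the similarities. Their constants do not depend on the $Q^i$, and ties among the $s_i$ are allowed.

### Cost analysis

With unit price $c$, the cost of redundant requests is $R_c(t)=c\sum_{n\le t}|k_2(n)\setminus k^*(n)|$.

**Theorem 7** ([7, Theorem 7]). *For a fixed instance, $E[R_c(t)]=O(ct^z)$.*

As in [7], the constant here depends on how close the dissimilar sources are to the user.

## Conclusion

The error of `K-Learning` can be bounded without following the optimal crowd over time. The selected crowd must score at least as well as the user alone, which confines its members to a shrinking neighborhood of the user. The request rule includes that whole neighborhood. The training set is therefore almost complete, and a single frequency estimate handles all three settings of [7].

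## Appendices

We use the Azuma–Hoeffding inequality [3, 6]: martingale differences with $|\xi_n|\le b$ satisfy
$$P\Big(\Big|\frac1m\sum_{n=1}^m\xi_n\Big|\ge u\Big)\le2e^{-mu^2/(2b^2)}\qquad(u>0). \tag{7}$$

### Proof of Lemma 2

**(a)** Fix $i,x,y$. By irreducibility, the range of $I-P^i$ consists of all functions with $\pi^i$-mean zero. Choose $g$ with $g-P^ig=\mathbf 1_x-\pi^i_x$, and set
$$\xi_n=\mathbf 1\{(x_i(n),y_i(n))=(x,y)\}-\mu^i(x,y)+Q^i_{x,y}\big[g(x_i(n+1))-g(x_i(n))\big].$$
Then $\xi_n$ is $\mathcal G_{n+1}$-measurable, $E[\xi_n\mid\mathcal G_n]=0$, and $|\xi_n|\le b:=1+2\|g\|_\infty$. The terms in $g$ telescope. So (7), with $m=t$ and $u=2b\,\eta(t)$, puts the empirical frequency of $(x,y)$ within $2b\,\eta(t)+b/t$ of $\mu^i(x,y)$, except with probability $2t^{-2}$. Let $E_t$ be the intersection of these events over $i,x,y$.

**(b)** Let $\mu=|A|^{-1}\sum_{i\in A}\mu^i$ and $\bar r(f)=\langle\mu,\ell_f\rangle$. Let $\nu$ be the vector of counts of the retained samples, divided by $|A|t$. On $E_t$,
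$$\|\nu-\mu\|_1\le O(\eta(t))+(\sqrt t+1)/t\le C\eta(t).$$
Let $V\subseteq[0,M]^{\mathcal X\times\mathcal Y}$ be the closure of $\{\ell_f:f\in\mathcal F\}$, and let $V_0$ be the set of minimizers of $\langle\mu,\cdot\rangle$ on $V$. Since $\ell_{\hat f}$ minimizes $\langle\nu,\cdot\rangle$ on $V$, every $v\in V_0$ gives
$$\Delta:=\bar r(\hat f)-\inf_{\mathcal F}\bar r\le\langle\mu-\nu,\ell_{\hat f}-v\rangle\le C\eta(t)\,\|\ell_{\hat f}-v\|_\infty\le CM\eta(t). \tag{8}$$

Put $a=\beta_2+\beta_1|A|^{-1}\sum_{i\in A}(1-s_i)$. Averaging (1) and (2) over $A$ gives $r_1\le2a+2\bar r$ and $\bar r\le2a+2r_1$ on $\mathcal F$. Hence
$$r_1(\hat f)\le2a+2\inf_{\mathcal F}\bar r+2\Delta\le6a+4\inf_{\mathcal F}r_1+2\Delta,$$
which is (3).

For the refinement, fix the instance and $\gamma>0$. By compactness, there is $c_\gamma>0$ such that $\langle\mu,\cdot\rangle$ exceeds its minimum by at least $c_\gamma$ at every point of $V$ at distance at least $\gamma$ from $V_0$. Once $CM\eta(t)<c_\gamma$, we can therefore choose $v$ in (8) within $\gamma$ of $\ell_{\hat f}$. This gives $\Delta\le C\gamma\,\eta(t)$. There are finitely many crowds, so $\Delta=o(\eta(t))$ uniformly. □

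### Proof of Theorem 4(a)

Fix $i,x$. For each integer $m\ge0$, consider the rounds $n$ with $n_{i,x}(n)=m<D(n)$. Both $n_{i,x}$ and $D$ are nondecreasing, so these rounds form an interval, possibly empty, of some length $L_m$. If nonempty, it starts at a stopping time, by which $L_0,\dots,L_{m-1}$ are known. Source $i$ is requested throughout, so the interval ends in the first of its rounds in which chain $i$ is at $x$.

Hitting times of a finite irreducible chain have geometric tails. Hence there is $\theta>0$ such that $e^{\theta L_m}$ has conditional mean at most 2, given the history at the start of the interval. With $J=\lceil D(t)\rceil$ and $W_{i,x}=\sum_{m<J}L_m$, successive conditioning gives $E[e^{\theta W_{i,x}}]\le2^J$. By the inequalities of Jensen and Markov,
$$E[W_{i,x}]\le J/\theta,\qquad P(W_{i,x}>2J/\theta)\le e^{-J}.$$
Every exploration round up to $t$ lies in one of these intervals, so $N(t)\le\sum_{i,x}W_{i,x}$. This proves both bounds on $N(t)$.

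Next,
$$0\le\mathcal U_{\{1\}}(n)-\mathcal U_{k^*(n)}(n)\le\rho_{\{1\}}(n)+\kappa\,\eta(n)\le C\sqrt{\log(en)/n}.$$
The right side decreases in $n$, and the $j$-th exploration occurs no earlier than round $j$. Under either definition of $R_e$, therefore,
$$R_e(t)\le C\sum_{j\le N(t)}\sqrt{\log(ej)/j}\le2C\sqrt{N(t)\log(eN(t))}.$$
The last expression is increasing and concave in $N(t)\ge1$. So each bound on $N(t)$ gives the corresponding bound $O(t^{z/2}\sqrt{z\log t})$ on $R_e(t)$. □

### Proof of Lemma 5

If $\beta_1=0$, every round is good, so assume $\beta_1>0$. Fix $i,x$, and let $\tau_1<\tau_2<\cdots$ be the rounds in which the user obtains a sample of source $i$ with feature $x$. These are stopping times for $(\mathcal G_t)$, because a request is made before its label is seen. They are almost surely finite, because every $L_m$ above is finite and $D(t)\to\infty$.

Given $\mathcal G_{\tau_m}$, which determines the earlier labels, $y_i(\tau_m)$ has law $Q^i_x$. These labels are therefore IID.

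In an exploitation round $t$, $\tilde Q^i_x$ is the empirical law of the first $m$ of them for some $m\ge D(t)$. The round is good if every entry of every $\tilde Q^i$ is accurate to $u=\varepsilon_t/(2\sqrt{6\beta_1})$. By (7) and a union bound, the probability that round $t$ is not good is at most
$$K|\mathcal X||\mathcal Y|\sum_{m\ge D(t)}2e^{-mu^2/2}=O\big(u^{-2}e^{-D(t)u^2/2}\big).$$
Since $u^2=\Omega(t^{-z/2})$ and $D(t)=\Omega(t^z)$, this is $O(e^{-Ct^{z/2}})$ for some $C>0$. □

### Proof of Theorem 7

Let $T=\{i:\delta_i=0\}$. We first check that $k^*(n)=T$ for large $n$. We have $\mathcal U_T(n)\to\mathcal U_0$, whereas a crowd not contained in $T$ has a strictly larger limit. A proper subset of $T$ loses $\Omega(\eta(n))$ in the last term of $\mathcal U$, which eventually exceeds $\rho_T(n)$.

In a good exploitation round $n$, (5) shows that each $i\in k_2(n)$ satisfies
$$\delta_i\le\varepsilon_n+\sqrt{K(\kappa\,\eta(n)+w_n)}.$$
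The right side tends to zero. So, beyond a deterministic time, such a round has $k_2(n)\subseteq T=k^*(n)$ and adds nothing to $R_c$. By Theorem 4(a) and Lemma 5,
$$E[R_c(t)]\le cK\Big(O(1)+E[N(t)]+\sum_{n\ge1}P(n\text{ is not good})\Big)=O(ct^z).\qquad\square$$

### On the triangle inequality

This appendix is not used in the proofs above. Take each $f_j$ to be the conditional mean of source $j$.

If the stationary laws agree, (2) follows from $(a+b)^2\le2a^2+2b^2$. In general it is a real assumption, although [7] attributes it to the squared loss alone, and the error bound can fail without it.

For example, let $K=2$ and $y=x\in\{0,1\}$, with $\pi^1_1=1/20$ and $\pi^2_1=19/20$. Let $\mathcal F$ be the constants in $[0,1]$. Then $s_2=1$, condition (1) holds with $\beta_2=0$, and $\mathcal U_{k^*(t)}(t)\to0.19$. The algorithm always requests both sources and eventually always pools them. Its predictor tends to $1/2$, whose risk is $0.25$.

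When $f_1\in\mathcal F$ and $\beta_1>0$, however, Theorem 4(b) holds without (2). For $t\ge3$ the crowd $A=k_1(t)$ contains source 1, since adding it would lower $\tilde{\mathcal U}$. Also $r_i(f)=r_i(f_i)+\|f-f_i\|^2_{L^2(\pi^i)}$. On the event used in the proof of Theorem 4(b), (8) and Lemma 6 therefore give
$$r_1(\hat f)-r_1(f_1)\le\sum_{i\in A}\|\hat f-f_i\|^2_{L^2(\pi^i)}\le\sum_{i\in A}\|f_1-f_i\|^2_{L^2(\pi^i)}+O(\eta(t))=O(w_t),$$
where $\hat f=f_{k_1(t)}(t)$ and we used $\|f_1-f_i\|_\infty=O(\delta_i)$. □
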